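# Efficient Benign Overfitting with Squared-Distance Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for a fixed Gaussian distribution, gradient descent started from a random direction interpolates noisy phase retrieval data and is consistent if and only if the covariance satisfies the condition for benign overfitting in linear regression. The proof rests on a general fact: when the loss is the squared distance to a compact set of targets, convex or not, the optimistic-rate generalization bound is essentially a Lyapunov function for gradient descent. We also extend the bound to phase retrieval with any number of outputs. It follows that the PhaseLift semidefinite program attains, for arbitrary labels, the guarantee previously known only for the non-convex minimal norm interpolant. Finally, when the signal dimension grows, we locate the threshold at which random initialization stops working.

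## 1 Introduction

A predictor overfits benignly if it fits noisy labels exactly while its test error approaches the best possible. In linear regression this is well understood. Gradient descent finds the minimal norm interpolant, and Bartlett et al. (2020) characterized the covariances for which that interpolant is consistent. In a non-convex model, the algorithm and the interpolant come apart. Phase retrieval is the simplest example. The constraints $|\langle w,x_i\rangle|=y_i$ define $2^n$ affine spaces. Minimizing the norm means finding the best of them, whereas gradient descent ends in whichever one its trajectory reaches.

Zhou et al. (2023) used an optimistic rate for square-root Lipschitz losses to prove that the minimal norm interpolant is consistent for the amplitude loss $(|\hat y|-y)^2$. They noted that this interpolant may be infeasible to compute, and left the performance of practical algorithms open. Their bound applies to any algorithm. However, it certifies consistency of an interpolant only if its norm is within a factor $1+o(1)$ of the minimum.

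We answer their question with four results.

1. **Continued training preserves the generalization bound.** For any squared-distance loss, the optimistic rate evaluated at one iterate of gradient descent bounds the test error of every later iterate, including the interpolating limit (Theorem 2). Neither convexity nor a good initialization is needed.
2. **A necessary and sufficient condition.** For a fixed Gaussian distribution, gradient descent from a random direction is consistent exactly under the condition of Bartlett et al. When the condition fails, no interpolant in the span of the data is consistent, whichever signs it chooses (Theorem 3).
3. **A convex program that needs no initialization.** PhaseLift competes with the best phase retrieval predictor under the conditions of Zhou et al., for arbitrary labels and for distributions that change with $n$ (Theorem 4 and Corollary 2).
4. **An algorithmic threshold.** In a spiked model with $k$ signal dimensions, randomly initialized gradient descent tolerates a total variance of about $n/\sqrt k$ in the remaining directions. PhaseLift tolerates $o(n)$ (Theorem 5).

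## 2 Related Work

**Benign overfitting.** We use the split of the covariance into a head and a tail from Bartlett et al. (2020), and the uniform convergence approach of Zhou et al. (2020) and Koehler et al. (2021). Shamir (2022) and Zhou et al. (2023) showed that interpolation singles out a particular loss. Recent work treats other norms and non-Gaussian data, for linear models (Barzilai and Shamir, 2026; Adamczak et al., 2026). For nonlinear models trained by gradient descent, there are results on classification (Frei et al., 2022) and on regression in the kernel regime (Park et al., 2024). Montanari and Urbani (2025) use dynamical mean field theory to describe networks that first learn and later overfit harmfully.

**Phase retrieval.** The algorithms we study are standard: alternating projections (Gerchberg and Saxton, 1972), gradient descent on the amplitude loss (Zhang et al., 2017), and PhaseLift (Candès et al., 2013). Random initialization is analyzed by Chen et al. (2019), Tan and Vershynin (2023), and Chen et al. (2026). These works concern recovery from at least on the order of $d$ measurements in dimension $d$, rather than consistent interpolation of noise. Convex relaxations of the amplitude loss appear in Waldspurger et al. (2015) and Maunu et al. (2023).

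**Path length.** Oymak and Soltanolkotabi (2019) analyze overparameterized gradient descent through a potential that adds the residual norm to the distance traveled. Our potential has the same form. The new point is that, for squared distances, its coefficient matches the one in the generalization bound up to $1+o(1)$. A constant-factor mismatch would not give consistency.

## 3 Problem Formulation

Features $x$ lie in $\mathbb R^d$ or $\ell_2$, and a predictor is a matrix $W$ with $m$ rows. Each label $y$ specifies, measurably, a nonempty compact set $S_y\subset\mathbb R^m$ of outputs that fit it. Given $n$ i.i.d. samples, define
$$\hat L(W)=\frac1n\sum_{i=1}^n \operatorname{dist}(Wx_i,S_{y_i})^2,\qquad L(W)=\mathbb E\operatorname{dist}(Wx,S_y)^2 .$$
For a single-index or multi-index model with link $\sigma$, take $S_y=\sigma^{-1}(y)$. We call the model *spherical* if $y\ge0$ and $S_y$ is the sphere of radius $y$, so that the loss is $(\|Wx\|-y)^2$. Phase retrieval is the spherical model with $m=1$, where we write $w$ for $W^T$.

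We make two assumptions.

**(A)** $x_j=\sqrt{\lambda_j}z_j$, where $\lambda_1\ge\lambda_2\ge\dots$ are summable and the $z_j$ are independent, with mean zero, variance one and bounded sub-Gaussian norm.

**(B)** $M:=(\mathbb E\max_{s\in S_y}\|s\|^4)^{1/4}$ is positive and finite.

The label may otherwise depend on $x$ arbitrarily. Constants $C$ may depend on the sub-Gaussian norm. Write $\Sigma=\operatorname{diag}(\lambda_j)$ and $\|W\|_\Sigma=\|W\Sigma^{1/2}\|_F$. Let $X$ have rows $x_i^T$, and let $K=XX^T/n$. For $k$ with $\lambda_{k+1}>0$, let $P$ project onto the first $k$ coordinates, let $Q=I-P$, and set
$$\kappa=\frac1n\sum_{j>k}\lambda_j,\qquad r_k=\frac{n\kappa}{\lambda_{k+1}},\qquad \gamma_n=\min_k\Big(\frac kn+\frac n{r_k}\Big).$$
The condition $\gamma_n\to0$ is equivalent to the effective rank condition of Bartlett et al. (Lemma 1). For example, it holds for $\lambda_j=1/(j\log^2(j+1))$ and fails for $\lambda_j=j^{-2}$.

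## 4 Optimistic Rate

Define
$$B(W)=\sqrt{\hat L(W)}+\sqrt\kappa\,\|W\|_F,\qquad \epsilon=C\Big(\frac{mk+\log(4/\delta)}n+\frac n{r_k}\Big)^{1/4},$$
where $C$ is sufficiently large.

**Theorem 1.** *Assume (A) and (B). Fix $k$ and $\delta\in(0,1)$ with $\epsilon\le1$. There is an event $\mathcal E$ of probability at least $1-\delta$ on which every $W$ satisfies*
$$L(W)\le(1+\epsilon)B(W)^2+\epsilon M^2 .$$
*In the spherical model, $m$ may be replaced by $1$ in $\epsilon$, and the bound holds for all $m$ simultaneously.*

Next we describe the algorithms. Let $D_t\in\mathbb R^{n\times m}$ have rows $W_tx_i-s_{t,i}$, where $s_{t,i}$ is any point of $S_{y_i}$ nearest to $W_tx_i$. Consider the update
$$W_{t+1}=W_t-\tfrac1n D_t^T\,h(K)\,X. \tag{1}$$
The constant function $h=\eta$, with $0<\eta\le1/\|K\|$, gives gradient descent on $\hat L/2$. The function $h(v)=1/(v+\mu)$, with $\mu\ge0$, gives damped alternating projections.

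**Theorem 2.** *On $\mathcal E$, for either choice of $h$ and every initialization, possibly data-dependent, the iterates (1) converge geometrically to an interpolant $W_\infty$. For every finite $s$ and all $s\le t\le\infty$,*
$$L(W_t)\le(1+\epsilon)B(W_s)^2+\epsilon M^2 .$$

The reason is that a distance function has slope exactly one. Because the slope is at most one, a unit of movement in the tail raises the generalization bound by at most $\sqrt\kappa$. Because it is at least one, the same movement lowers $\sqrt{\hat L}$ by almost $\sqrt\kappa$ or more.

In particular, training to interpolation is at least as good as training with infinite data. Let $\Gamma(W)=\mathbb E[(Wx-\pi)x^T]$, where $\pi$ is the point of $S_y$ nearest to $Wx$. Population gradient descent is $\bar W_{t+1}=\bar W_t-\eta\Gamma(\bar W_t)$.

**Corollary 1.** *Fix a distribution satisfying (A), (B) and $\gamma_n\to0$, and fix $0<\eta<1/\lambda_1$. Suppose that for each $t$ the point of $S_y$ nearest to $\bar W_tx$ is almost surely unique. If $W_0\to\bar W_0$ in probability, then gradient descent satisfies*
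$$L(W_\infty)\le\inf_tL(\bar W_t)+o_P(1).$$

## 5 Applications

### 5.1 Benign Overfitting with Gradient Descent

For phase retrieval, let $L^*=\inf_wL(w)$. We consider the following model.

**(C)** $x$ is Gaussian and $\mathbb E[y\mid x]=g(|\langle w^*,x\rangle|)$, where $\|w^*\|_\Sigma=1$ and $g$ is nondecreasing and not almost everywhere constant.

This includes $y=|\langle w^*,x\rangle+\xi|$ with Gaussian noise of any variance, as well as multiplicative noise. We start from a direction $u$ and fit its scale by least squares:
$$w_0=\frac{\sum_iy_i|\langle u,x_i\rangle|}{\sum_i\langle u,x_i\rangle^2}\,u,\qquad w_{t+1}=w_t-\frac\eta n\sum_i\big(\langle w_t,x_i\rangle-y_i\operatorname{sign}\langle w_t,x_i\rangle\big)x_i . \tag{2}$$
Here $\operatorname{sign}0=1$. We require only $\langle u,\Sigma w^*\rangle\ne0$, which holds almost surely for $u\sim\mathcal N(0,\Sigma)$.

**Theorem 3.** *Fix a distribution on $\ell_2\times\mathbb R_{\ge0}$ satisfying (A), (B) and (C), such that all $\lambda_j>0$ and $y$ has a conditional density given $x$. Fix $0<\eta<1/\lambda_1$ and $u$ with $\langle u,\Sigma w^*\rangle\neq0$. With probability tending to one, (2) converges to an interpolant $w_\infty$. The following are equivalent, with limits in probability:*

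1. *$\gamma_n\to0$.*
2. *$L(w_\infty)\to L^*$.*
3. *The test error of the minimal norm interpolant tends to $L^*$.*
4. *The infimum of $L$ over all interpolants in $\operatorname{span}(u,x_1,\dots,x_n)$ tends to $L^*$.*

Statement 4 covers every gradient method started on the line through $u$, with any loss and any step sizes. Thus the freedom to choose $n$ signs does not enlarge the class of benign covariances, and non-convexity does not shrink it.

### 5.2 Benign Overfitting with PhaseLift

PhaseLift is the convex program
$$\min\operatorname{Tr}A\quad\text{subject to}\quad A\succeq0,\quad x_i^TAx_i=y_i^2\ \text{ for all } i .$$
Its solution is supported on the span of the data, so this is an $n\times n$ semidefinite program. Write the solution as $\hat W^T\hat W$ and predict $\|\hat Wx\|$. Then $\hat W$ is an interpolant of minimal Frobenius norm in the spherical model, with no limit on $m$.

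**Theorem 4.** *On $\mathcal E$, any interpolant $\hat W$ of minimal Frobenius norm satisfies*
$$L(\hat W)\le(1+\epsilon)\inf_WB(W)^2+\epsilon M^2 .$$
*This holds in particular for PhaseLift, with $m$ replaced by $1$ in $\epsilon$ and the infimum taken over all widths.*

**Corollary 2.** *Consider a sequence of phase retrieval problems satisfying (A) and (B), with $M$ bounded and $k/n+n/r_k\to0$. Let $\hat W$ be the PhaseLift solution.*

*(i) For any deterministic $w^\sharp$ with $\kappa\|w^\sharp\|^2\to0$, we have $L(\hat W)\le L(w^\sharp)+o_P(1)$.*

*(ii) Suppose that $x$ is Gaussian, $\mathbb E[y\mid x]=|\langle w^*,x\rangle|$, $\|w^*\|_\Sigma=1$ and $\kappa\|w^*\|^2\to0$. Let $\hat e$ be a top unit eigenvector of $\hat WX^TX\hat W^T$, and run (1) from $w_0=\hat W^T\hat e$. The resulting vector interpolates the data, and $\min_\pm\|w_\infty\pm w^*\|_\Sigma\to0$ in probability.*

By Lemma 1, for centered features the consistency conditions of Zhou et al. (2023, Section 5.1) imply the conditions on $k$, $r_k$ and $\kappa$ in (i). Part (i) needs neither their Gaussian nor their multi-index assumption. Lifting squares the number of parameters, yet the requirement remains $k=o(n)$. The predictor in (i) may have rank above one, while (ii) returns a single vector.

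## 6 On Random Initialization

In Theorem 3, the initial correlation with $w^*$ does not depend on $n$. When it decays, gradient descent may memorize its initial signs before it can correct them. We determine when this happens in a spiked model.

**(D)** $x$ is Gaussian with $\Sigma=\operatorname{diag}(I_k,\frac{n\kappa}{p}I_p)$, where $k=\lceil n^a\rceil$, $\kappa=n^{-b}$, $p\ge n^3$, $0<a<1/3$ and $b>0$. The label $y\in[1,2]$ is a fixed function of the first coordinate and independent noise, and (C) holds with $w^*=e_1$.

**Theorem 5.** *Assume (D). Run (2) with $\eta=1/2$ and $u$ uniform on the unit sphere of the first $k$ coordinates. Then, in probability:*

*(i) If $b>a/2$, then $L(w_\infty)\to L^*$.*

*(ii) If $b<a/2$, then $\|w_\infty-w_0\|_\Sigma\to0$, and $L(w_\infty)$ tends to a constant larger than $L^*$.*

By Theorem 4, the minimal norm interpolant and PhaseLift have test error at most $L^*+o_P(1)$ for every $b>0$. The threshold $\kappa\approx k^{-1/2}$ compares two effects of a gradient step. The signal moves each prediction by about $k^{-1/2}$, while the tail reinforces its current sign by about $\kappa$. In case (ii), no sign ever changes.

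## 7 Conclusion

For squared-distance losses, one quantity controls both generalization and the progress of gradient descent. This yields a necessary and sufficient condition for benign overfitting by a practical algorithm in phase retrieval. Combined with a bound that does not depend on width, the same approach gives a convex method that handles arbitrary labels.

The results have limits. Our leading constant tends to one only in the benign regime, whereas the scalar Gaussian bound of Zhou et al. is sharp for every covariance and has smaller error terms. We do not treat unbounded target sets or the intensity loss $(\hat y^2-y^2)^2$. We have also not shown that $\gamma_n\to0$ is necessary for PhaseLift.

## References

- R. Adamczak, G. Lecué, Z. Shang, M. Strzelecka (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
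- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- D. Barzilai, O. Shamir (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- E. Candès, T. Strohmer, V. Voroninski (2013). PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.*
- Yuxin Chen, Y. Chi, J. Fan, C. Ma (2019). Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Math. Programming*.
- Yuchen Chen, Y. Shen, X. Xu (2026). Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
- S. Frei, N. Chatterji, P. Bartlett (2022). Benign overfitting without linearity. *COLT*.
- R. Gerchberg, W. Saxton (1972). A practical algorithm for the determination of phase from image and diffraction plane pictures. *Optik*.
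- F. Koehler, L. Zhou, D. Sutherland, N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. *NeurIPS*.
- T. Maunu, T. Le Gouic, P. Rigollet (2023). Bures–Wasserstein barycenters and low-rank matrix recovery. *AISTATS*.
- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- A. Montanari, P. Urbani (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
- S. Oymak, M. Soltanolkotabi (2019). Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*.
- J. Park, P. Blöbaum, S. Kasiviswanathan (2024). Benign overfitting for regression with trained two-layer ReLU networks. arXiv:2410.06191.
- M. Rudelson, R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
- O. Shamir (2022). The implicit bias of benign overfitting. *COLT*.
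- Y. S. Tan, R. Vershynin (2023). Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. *JMLR*.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- I. Waldspurger, A. d'Aspremont, S. Mallat (2015). Phase recovery, MaxCut and complex semidefinite programming. *Math. Programming*.
- H. Zhang, Y. Zhou, Y. Liang, Y. Chi (2017). A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. *JMLR*.
- L. Zhou, Z. Dai, F. Koehler, N. Srebro (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.
- L. Zhou, D. Sutherland, N. Srebro (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.

## A Organization of the Appendices

Appendix B collects preliminaries. Appendix C proves Theorems 1 and 2 and Corollary 1. Appendix D proves Theorem 4 and Corollary 2. Appendices E and F prove Theorems 3 and 5.

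We write $\mathbb E_n$ for a sample average and $K_\perp=XQX^T/n$. From now on $z\in\mathbb R^k$ denotes the first $k$ whitened coordinates of $x$, and $Z$ is the $n\times k$ matrix with rows $z_i^T$. Standard concentration, contraction and VC bounds can be found in Vershynin (2018).

## B Preliminaries

### B.1 Effective Ranks

Let $R(\Sigma)=(\operatorname{Tr}\Sigma)^2/\operatorname{Tr}\Sigma^2$, and let $R_k$ be this quantity for the eigenvalues after the $k$th. The condition of Bartlett et al. is $k^*/n+n/R_{k^*}\to0$, where $k^*=\min\{k:r_k\ge b_0n\}$ for a constant $b_0$.

**Lemma 1.** *Suppose that $0\preceq\Sigma'\preceq\Sigma$, that $\Sigma-\Sigma'$ has rank $k_0=o(n)$, and that $R(\Sigma')/n\to\infty$. Then some choice of $k$ satisfies $k/n+n/r_k\to0$ and $n\kappa\le\operatorname{Tr}\Sigma'$. Conversely, $\gamma_n\to0$ implies $k^*/n+n/R_{k^*}\to0$.*

*Proof.* Let $\mu_j$ be the eigenvalues of $\Sigma'$, let $T$ be their sum, and put $\alpha=(n/R(\Sigma'))^{1/3}$. Let $l$ be the number of $\mu_j$ above $\alpha T/n$. Since $\sum\mu_j^2=\alpha^3T^2/n$, we have $l\le\alpha n$, and these $l$ eigenvalues sum to at most $\alpha^2T$. Take $k=l+k_0$. Weyl's inequalities $\lambda_{j+k_0}\le\mu_j\le\lambda_j$ give
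$$\lambda_{k+1}\le\alpha T/n,\qquad (1-\alpha^2-\alpha k_0/n)T\le n\kappa\le T .$$
This proves the first claim.

Conversely, let $k$ attain $\gamma_n$. Eventually $k^*\le k$. Splitting $\sum_{j>k^*}\lambda_j^2$ at $k$ gives $n/R_{k^*}\le k/(b_0^2n)+n/r_k$. ∎

**Lemma 2.** *For any $k$, with probability at least $1-2e^{-n}$,*
$$\|K_\perp-\kappa I\|\le\beta\kappa,\qquad \beta:=C\big(\sqrt{n/r_k}+n/r_k\big).$$

*Proof.* For a unit vector $v$, $nv^T(K_\perp-\kappa I)v$ is a sum of independent centered sub-exponential variables with weights $\lambda_j$, $j>k$. By Bernstein's inequality, its absolute value is at most $C((n\sum_{j>k}\lambda_j^2)^{1/2}+n\lambda_{k+1})$ with probability $1-2e^{-4n}$. Take a union bound over a $1/4$-net of size $9^n$, and use $\sum_{j>k}\lambda_j^2\le\lambda_{k+1}n\kappa$. ∎

### B.2 Vector Contraction

We use the following theorem of Maurer (2016). Suppose that real functions $f_i$ and vector-valued functions $F_i$ satisfy $|f_i(\theta)-f_i(\theta')|\le\|F_i(\theta)-F_i(\theta')\|$ for all $\theta,\theta'$. Then, for independent random signs,
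$$\mathbb E\sup_\theta\sum_i\varepsilon_if_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,l}\varepsilon_{il}F_i(\theta)_l . \tag{3}$$

### B.3 Population Loss in Phase Retrieval

Assume (B) and (C). For independent standard Gaussians $G,G'$, define
$$\psi(q)=\mathbb E\big[g(|G|)\,|qG+\sqrt{1-q^2}\,G'|\big].$$
This function is positive, even and continuous on $[-1,1]$, and continuously differentiable inside. With $\rho=\|w\|_\Sigma$ and $q=\langle w,\Sigma w^*\rangle/\rho$,
$$L(w)=\mathbb Ey^2+\rho^2-2\rho\,\psi(q). \tag{4}$$

**Lemma 3.** *There are $c_0,C_0>0$, depending on $g$, with $\psi'(q)\ge c_0q$ on $[0,1)$ and $\psi'(q)\le C_0q$ on $[0,1/2]$. If $1\le g\le2$, then $\psi$ and $\psi-q\psi'$ take values in $[\sqrt{2/\pi},2\sqrt{2/\pi}]$.*

*Proof.* Let $s=\sqrt{1-q^2}$ and $\alpha=q/s$, and let $\phi,\Phi$ be the Gaussian density and distribution function. Differentiation gives
$$\psi'(q)=\mathbb E[g(|G|)\chi_q(G)],\qquad \chi_q(v)=v(2\Phi(\alpha v)-1)-2\alpha\phi(\alpha v).$$
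The function $\chi_q$ is even. It has Gaussian mean zero, because $\psi$ is constant when $g\equiv1$. For $v\ge0$,
$$\chi_q'(v)\ge2\Phi(\alpha v)-1\ge q(2\Phi(v)-1),$$
by $\alpha\ge q$ and concavity.

Put $\chi(v)=\int_0^{|v|}(2\Phi-1)$. Then $\chi_q-q\chi$ is nondecreasing in $|v|$, so it has nonnegative covariance with $g(|G|)$. Hence $\psi'(q)\ge q\operatorname{Cov}(g(|G|),\chi(G))$, and this covariance is positive. The upper bound follows from $|\chi_q(v)|\le Cq(1+v^2)$ for $q\le1/2$.

Finally, $\psi-q\psi'=\mathbb E[g(|G|)\,2\phi(\alpha G)/s]$. The weight multiplying $g$ has mean $\sqrt{2/\pi}$, both here and in the definition of $\psi$. ∎

It follows that $L^*=\mathbb Ey^2-\psi(1)^2$, attained at $\pm\psi(1)w^*$, and that
$$L(w)-L^*=(\rho-\psi(q))^2+\psi(1)^2-\psi(q)^2. \tag{5}$$

## C Proofs for Section 4

**Lemma 4.** *Let $\zeta=(mk+\log(4/\delta))/n\le1$. With probability at least $1-\delta/2$, every $W$ satisfies*
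$$L(WP)\le\hat L(WP)+C\zeta^{1/4}\max(\|WP\|_\Sigma,M)^2 .$$
*In the spherical model this holds for all $m$ at once, with $m$ replaced by $1$ in $\zeta$.*

*Proof.* Let $\varrho(y)=\max_{s\in S_y}\|s\|$. For $\|V\|_F\le1$ and $0\le t\le1/M$, define
$$\ell_{V,t}(z,y)=\operatorname{dist}(Vz,tS_y).$$
Given $W$, write $WPx=V_0z$, and take $t=1/\max(\|V_0\|_F,M)$ and $V=tV_0$. Then $\ell_{V,t}^2$ is $t^2$ times the loss of $WP$. It therefore suffices to bound $\sup_{V,t}(\mathbb E-\mathbb E_n)\ell_{V,t}^2$ by $C\zeta^{1/4}$.

Since $\ell_{V,t}\le\|Vz\|+t\varrho(y)$, its fourth moment is at most $C$. Replacing $\ell^2$ by $\min(\ell,T)^2$ thus lowers the mean by at most $C/T^2$, and it does not increase the sample average.

The truncated function is $CT$-Lipschitz in the vector $(Vz,t\varrho(y))$. By symmetrization and (3), the expected supremum of its deviations is at most
$$\frac{CT}n\Big(\mathbb E\sup_V\sum_{i,l}\varepsilon_{il}(Vz_i)_l+\mathbb E\sup_t\sum_i\varepsilon_it\varrho(y_i)\Big)\le\frac{CT}n\big(\sqrt{nmk}+\sqrt n\big)\le CT\sqrt\zeta .$$
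The bounded differences inequality adds $CT^2\sqrt\zeta$. Choose $T=\zeta^{-1/8}$.

In the spherical model, $\ell_{V,t}=|\|Vz\|-ty|$. We apply (3) to the two-dimensional vector $(\|Vz\|,ty)$ instead. For a standard Gaussian vector $\xi$ we have $\|Vz\|=\sqrt{\pi/2}\,\mathbb E_\xi|\langle V^T\xi,z\rangle|$ and $\mathbb E\|V^T\xi\|\le1$. Hence, for any number of rows,
$$\sum_i\varepsilon_i\|Vz_i\|\le\sqrt{\pi/2}\,\sup_{\|v\|\le1}\sum_i\varepsilon_i|\langle v,z_i\rangle| .$$
By scalar contraction, the right side has expectation at most $\sqrt{\pi nk/2}$. The rest of the argument is unchanged. ∎

**Proof of Theorem 1.** Let $\mathcal E$ be the intersection of the events in Lemmas 2 and 4. Since $\epsilon\le1$ and its constant is large, $2e^{-n}\le\delta/2$. For the same reason, $\beta$, $\alpha:=\sqrt{n/r_k}$ and the coefficient $\epsilon_1:=C\zeta^{1/4}$ in Lemma 4 are all at most a small constant times $\epsilon$.

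Put $B_Q(W)=\sqrt{\hat L(W)}+\sqrt\kappa\|WQ\|_F$. Distance to a set is 1-Lipschitz, so
$$\sqrt{\hat L(WP)}\le\sqrt{\hat L(W)}+\|K_\perp\|^{1/2}\|WQ\|_F\le\sqrt{1+\beta}\,B_Q(W),$$
$$\sqrt{L(W)}\le\sqrt{L(WP)}+\sqrt{\lambda_{k+1}}\|WQ\|_F\le\sqrt{L(WP)}+\alpha B_Q(W).$$
Also $\|WP\|_\Sigma\le\sqrt{L(WP)}+M$, so Lemma 4 gives
$$(1-2\epsilon_1)L(WP)\le\hat L(WP)+2\epsilon_1M^2 .$$
Combine these three bounds, using $(v+\alpha v')^2\le(1+\alpha)(v^2+\alpha v'^2)$. We obtain
$$L(W)\le(1+\epsilon/3)B_Q(W)^2+\epsilon M^2. \tag{6}$$
The theorem follows because $B_Q\le B$. ∎

**Proof of Theorem 2.** Let $\kappa_\pm=(1\pm\beta)\kappa$. On $\mathcal E$ we have $K\succeq K_\perp\succeq\kappa_-I$. On $[\kappa_-,\|K\|]$, both choices of $h$ are nonincreasing, while $vh(v)$ is nondecreasing and at most one.

Measured against the old targets $s_{t,i}$, the residual of $W_{t+1}$ is $(I-Kh(K))D_t$. Passing to the nearest targets can only shrink it. Writing $d_t=\sqrt{\hat L(W_t)}$, we get
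$$d_{t+1}\le(1-\kappa_-h(\kappa_-))\,d_t. \tag{7}$$
The steps are therefore geometrically summable, and their limit interpolates. This part of the argument works whenever $K$ is invertible, with $\lambda_{\min}(K)$ in place of $\kappa_-$.

Since $\|XQ\|\le\sqrt{n\kappa_+}$, the movement in the tail satisfies
$$\sqrt\kappa\,\|(W_{t+1}-W_t)Q\|_F\le\sqrt{\kappa\kappa_+}\,h(\kappa_-)\,d_t\le\vartheta\,(d_t-d_{t+1}),\qquad\vartheta=\frac{\sqrt{1+\beta}}{1-\beta},$$
where the last step uses (7). Thus $\vartheta d_t+\sqrt\kappa\|W_tQ\|_F$ is nonincreasing. It follows that $B_Q(W_t)\le\vartheta B(W_s)$ for $s\le t\le\infty$. Now apply (6), noting that $\vartheta^2\le1+\epsilon/3$. ∎

**Proof of Corollary 1.** Let $\hat\Gamma$ be the empirical version of $\Gamma$. We show by induction that $W_t\to\bar W_t$ in probability for each fixed $t$.

Let $\pi$ be the target nearest to $\bar W_tx$. Let $\omega_\alpha(x,y)$ be the largest distance from $\pi$ to a nearest target of any point within $\alpha\|x\|$ of $\bar W_tx$. By compactness and uniqueness, $\omega_\alpha\to0$ almost surely as $\alpha\to0$, and $\omega_\alpha\le2\varrho(y)$. If $\|W_t-\bar W_t\|_F\le\alpha$, then
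$$\|\hat\Gamma(W_t)-\hat\Gamma(\bar W_t)\|_F\le\mathbb E_n[\alpha\|x\|^2+\omega_\alpha\|x\|].$$
The expectation of the right side tends to zero with $\alpha$. Also $\hat\Gamma(\bar W_t)\to\Gamma(\bar W_t)$ by the law of large numbers. This completes the induction.

The law of large numbers also gives $\|K\|\to\lambda_1$, so the step size is admissible with probability tending to one. Choose $k$ attaining $\gamma_n$ and $\delta=1/n$. Then $\epsilon\to0$ and $\kappa\le\operatorname{Tr}\Sigma/n\to0$. Hence $B(W_s)^2\to L(\bar W_s)$ for each fixed $s$. Apply Theorem 2 and take the infimum over $s$. ∎

## D Norm Bounds and PhaseLift

**Proof of Theorem 4.** Let $W$ be arbitrary, with residual matrix $D$. The matrix $W'=W-D^TK^{-1}X/n$ interpolates, and
$$\|W'-W\|_F^2=\operatorname{Tr}(D^TK^{-1}D)/n\le\hat L(W)/\kappa_- .$$
Since $\|\hat W\|_F\le\|W'\|_F$,
$$B(\hat W)=\sqrt\kappa\,\|\hat W\|_F\le B(W)/\sqrt{1-\beta}. \tag{8}$$
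Now apply (6). For PhaseLift, $W'^TW'$ is feasible whatever the width of $W$, and (6) holds for all widths. ∎

**Proof of Corollary 2.** (i) If $L(w^\sharp)>L(0)$, replace $w^\sharp$ by zero. Then $\|w^\sharp\|_\Sigma\le2M$, so its loss has variance at most $CM^4$. Chebyshev's inequality gives $B(w^\sharp)^2=L(w^\sharp)+o_P(1)$. Apply Theorem 4 with $\delta=1/n$.

(ii) All limits are in probability. Put $\tau=\langle w^*,x\rangle$ and $\sigma^2=L(w^*)$. For every $W$,
$$L(W)-\sigma^2=\mathbb E(\|Wx\|-|\tau|)^2 .$$
By (i) and Cauchy–Schwarz, $\mathbb E\big|\|\hat Wx\|^2-\tau^2\big|\to0$. The $L_1$ and $L_2$ norms of Gaussian quadratic forms are equivalent. So, with $v=\Sigma^{1/2}w^*$, both the trace and the Frobenius norm of $\Sigma^{1/2}\hat W^T\hat W\Sigma^{1/2}-vv^T$ tend to zero. Let $e$ be the unit vector in the direction of $\hat W\Sigma^{1/2}v$. Then
$$\|\hat W-ew^{*T}\|_\Sigma^2=\|\hat W\|_\Sigma^2-2\|\hat W\Sigma^{1/2}v\|+1\to0. \tag{9}$$

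Split $\hat W-ew^{*T}$ into head and tail. Since $\|Z\|\le2\sqrt n$ with probability tending to one, (8) and (9) give
$$(\mathbb E_n\|\hat Wx-\tau e\|^2)^{1/2}\le2\|\hat W-ew^{*T}\|_\Sigma+\sqrt{\kappa_+}\big(\|\hat W\|_F+\|w^*\|\big)\le\sigma+o_P(1).$$
Let $\omega$ be the angle between $\hat Wx$ and $\tau e$. On the sample $\|\hat Wx\|=y$, so
$$\|\hat Wx-\tau e\|^2=(y-|\tau|)^2+2y|\tau|(1-\cos\omega).$$
The first term has sample average $\sigma^2+o_P(1)$. Hence $\mathbb E_n[y|\tau|(1-\cos\omega)]\to0$. For any $T$,
$$\mathbb E_n[y^2\sin^2\omega]\le2T\,\mathbb E_n[y|\tau|(1-\cos\omega)]+\mathbb E_n[y^2\mathbf 1\{y>T|\tau|\}].$$
The last term has expectation tending to zero as $T\to\infty$, uniformly in $n$, because $M$ is bounded and $\tau$ is standard Gaussian. Therefore $\mathbb E_n\|(I-ee^T)\hat Wx\|^2\to0$.

The vector $\hat e$ minimizes this quantity over unit vectors. Thus $\hat L(w_0)\to0$, while $\|w_0\|\le\|\hat W\|_F$. By (8), $B(w_0)\le\sigma+o_P(1)$. Theorem 2 gives $L(w_\infty)\le\sigma^2+o_P(1)$. Repeating the derivation of (9) with $m=1$ finishes the proof. ∎

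## E Proof of Theorem 3

Here $K$ is almost surely invertible and $\|K\|\to\lambda_1$, so convergence to an interpolant follows from (7). Both $w_\infty$ and the minimal norm interpolant lie in $\operatorname{span}(u,x_1,\dots,x_n)$. Hence statements 2 and 3 each imply 4. Theorem 4, with comparator $\psi(1)w^*$, shows that 1 implies 3. It remains to show that 1 implies 2 and that 4 implies 1.

### E.1 Sufficiency

Let $q_0\ne0$ be the correlation of $u$ with $w^*$. By the law of large numbers, $w_0\to\bar w_0=\psi(q_0)u/\|u\|_\Sigma$, and $L(\bar w_0)=\mathbb Ey^2-\psi(q_0)^2$.

Keeping the signs at $w$ fixed gives
$$L(w+v)\le L(w)+2\langle\Gamma(w),v\rangle+\|v\|_\Sigma^2 .$$
So the population iterates satisfy $L(\bar w_{t+1})\le L(\bar w_t)-\eta\|\Gamma_t\|^2$, where $\Gamma_t=\Gamma(\bar w_t)$. By (4), the inequality $L(\bar w_t)\le L(\bar w_0)$ forces $|q_t|\ge|q_0|$ and keeps $\rho_t$ bounded away from zero. In particular, the nearest target is almost surely unique at every step.

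Since $\sum_t\|\Gamma_t\|^2<\infty$, we have $\|\bar w_t\|=O(\sqrt t)$ and $\liminf t\|\Gamma_t\|^2=0$. Along a subsequence, therefore, both of the following tend to zero:
$$\langle\Gamma_t,\bar w_t\rangle=\rho_t(\rho_t-\psi(q_t)),\qquad \langle\Gamma_t,w^*\rangle=q_t(\rho_t-\psi(q_t))-(1-q_t^2)\psi'(q_t).$$
These identities follow by differentiating (4), with the last term read as zero when $|q_t|=1$. The first gives $\rho_t-\psi(q_t)\to0$. The second, with Lemma 3 and $|q_t|\ge|q_0|$, gives $|q_t|\to1$. By (5), $\inf_tL(\bar w_t)=L^*$. Corollary 1 now yields statement 2.

### E.2 Necessity

Suppose that $\gamma_n\ge\gamma$ along a subsequence, where $0<\gamma\le1/8$. We work along this subsequence. We will find $\nu>0$ such that, with probability tending to one, every interpolant in the span is at $\Sigma$-distance at least $\nu$ from the line $\mathbb Rw^*$. By (5), this rules out statement 4.

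**The interpolant is sensitive to the labels in many directions.** Take $k=\lfloor\gamma n/2\rfloor$, so that $n/r_k\ge\gamma/2$. With probability tending to one, the singular values of $Z$ lie in $[\sqrt n/2,2\sqrt n]$, and Lemma 2 gives $\|K_\perp\|\le C\lambda_{k+1}/\gamma$. Condition on such an $X$.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. For $v$ in the range of $Z$ and $w=X^Tv$,
$$\|w\|_\Sigma\ge\|\Lambda Z^Tv\|\ge\tfrac12\lambda_{k+1}\sqrt n\,\|v\|,$$
and consequently
$$\|Xw\|=\|Z\Lambda Z^Tv+nK_\perp v\|\le\frac{C\sqrt n}\gamma\|w\|_\Sigma .$$
The vectors $Xw$ form a $k$-dimensional space, and $X^+Xw=w$, where $X^+$ is the pseudoinverse. Hence $\Sigma^{1/2}X^+$ has $k$ singular values that are at least $\varsigma:=\gamma/(C\sqrt n)$.

Every interpolant in the span has the form
$$w=X^+\operatorname{diag}(s)Y+t(I-X^+X)u,$$
where $s\in\{\pm1\}^n$, $t\in\mathbb R$ and $Y$ is the label vector. Let $\Pi$ project onto the orthogonal complement of $\Sigma^{1/2}w^*$ and $\Sigma^{1/2}(I-X^+X)u$. The $\Sigma$-distance from $w$ to $\mathbb Rw^*$ is at least $\|A_sY\|$, where $A_s=\Pi\Sigma^{1/2}X^+\operatorname{diag}(s)$. This matrix has $k-2$ singular values that are at least $\varsigma$.

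**No choice of signs cancels the noise.** We use a crude small-ball bound, in the spirit of Rudelson and Vershynin (2015). Let $f(y\mid x)$ be the conditional density. Choose a constant $H$ with $\Pr(f(y\mid x)>H)\le\gamma/20$. With probability tending to one, the set $I(Y)=\{i:f(y_i\mid x_i)>H\}$ has at most $k/4$ elements.

Fix $s$ and a set $I$ with $|I|\le k/4$. For large $n$, the columns of $A_s$ outside $I$ form a matrix with $j=\lceil k/2\rceil\ge\gamma n/5$ singular values that are at least $\varsigma$. Let the rows of $U$ be the corresponding right singular vectors. Given $Y_I$, the event $\|A_sY\|\le\nu$ confines $UY_{I^c}$ to a ball of radius $\nu/\varsigma$ in $\mathbb R^j$.

By the Cauchy–Binet formula, some $j\times j$ minor of $U$ has absolute value at least $2^{-n/2}$. Integrate over those $j$ labels first. Their densities are at most $H$ on the event $I(Y)=I$, so
$$\Pr\big(\|A_sY\|\le\nu,\ I(Y)=I\mid X\big)\le2^{n/2}H^j\Big(\frac{2\pi e}j\Big)^{j/2}\Big(\frac\nu\varsigma\Big)^j\le2^{n/2}\big(CH\nu\gamma^{-3/2}\big)^j .$$
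Choose $\nu$ so that $CH\nu\gamma^{-3/2}=2^{-15/\gamma}$. A union bound over the at most $4^n$ pairs $(s,I)$ leaves probability at most $2^{-n/2}$. ∎

## F Proof of Theorem 5

In this appendix, $\tilde O$ hides powers of $\log n$, and constants may depend on $a$, $b$ and $g$. Let $\theta_t$ be the first $k$ coordinates of $w_t$, and let $S=Z^TZ/n$. For nonzero $\theta$ with direction $\hat\theta$ and $q=\langle\hat\theta,e_1\rangle\in(-1,1)$, differentiating $\mathbb E[y|\langle\theta,z\rangle|]=\|\theta\|\psi(q)$ gives
$$N(\theta):=\mathbb E[y\operatorname{sign}\langle\theta,z\rangle\,z]=(\psi(q)-q\psi'(q))\,\hat\theta+\psi'(q)\,e_1. \tag{10}$$
By symmetry, assume $q_0=\langle u,e_1\rangle>0$. With probability tending to one, the following hold.

- We have $k^{-1/2}/\log n\le q_0\le k^{-1/2}\log n$. All entries of $Z$ and $Zu$ are at most $\log n$ in absolute value.
- We have $\|S-I\|\le C\sqrt{k/n}$ and $\|K_\perp-\kappa I\|\le\beta\kappa$, with $\beta\le C/n$.
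- Uniformly in $\theta$, $\|\mathbb E_n[y\operatorname{sign}\langle\theta,z\rangle z]-N(\theta)\|=\tilde O(\sqrt{k/n})$. To see this, symmetrize and take a maximum over the $e^{O(k\log n)}$ sign patterns and a $1/2$-net of the sphere.
- The empirical and true probabilities of all slabs $\{|\langle v,z\rangle|\le t\}$ differ by $\tilde O(\sqrt{k/n})$, since slabs have VC dimension $O(k)$.

In particular, $\eta\|K\|\le1$ and $\theta_0=(\psi(q_0)+\tilde O(\sqrt{k/n}))u$. By the choice of scale and (7), $\|D_t\|\le\|D_0\|\le2\sqrt n$ for all $t$. Since $a<1/3$, the quantity $k/\sqrt n$ is polynomially smaller than $k^{-1/2}$.

### F.1 Success when $b>a/2$

Let $T=\lceil\log^2n\rceil$ and $J_t=XQw_t$. Then $J_0=0$ and $J_{t+1}=J_t-\frac12K_\perp D_t$. For $t\le T$, both $\|J_t\|/\sqrt n$ and $\sqrt\kappa\|Qw_t\|$ are therefore $O(\kappa T)$.

We show by induction that, for $t\le T$, $\|\theta_t\|\in[1/4,3]$ and
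$$\theta_{t+1}=\tfrac12(\theta_t+N(\theta_t))+\Delta_t,\qquad\|\Delta_t\|=\tilde O(\kappa+k/\sqrt n). \tag{11}$$
Assume the norm bounds hold up to time $t$. Call $i$ *ordinary* if $|\langle\theta_s,z_i\rangle|\le3\log n$ for all $s\le t$. By the slab bound, all but a fraction $\tilde O(\sqrt{k/n})$ of the indices are ordinary.

For an ordinary index, $|J_{s+1,i}|\le(1+\kappa)|J_{s,i}|+C\kappa\log n$, so $|J_{t,i}|=\tilde O(\kappa)$. By the slab bound again, $\langle w_t,x_i\rangle$ and $\langle\theta_t,z_i\rangle$ differ in sign only on a set $I$ with $|I|/n=\tilde O(\kappa+\sqrt{k/n})$. For a unit vector $v$, separating the terms that exceed $\log n$ gives
$$\frac1n\sum_{i\in I}|\langle v,z_i\rangle|\le\frac{|I|}n\log n+\tilde O(\sqrt{k/n})\max_i\|z_i\|=\tilde O(\kappa+k/\sqrt n).$$
Together with the concentration bounds above and $\|Z^TJ_t\|/n=O(\kappa T)$, this proves (11). The norm bound at time $t+1$ follows from $\|N(\theta)\|\le2$ and $\langle N(\theta),\hat\theta\rangle=\psi(q)\ge\sqrt{2/\pi}$.

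Let $\omega_t$ be the angle between $\theta_t$ and $e_1$. By (10) and Lemma 3, the unperturbed step in (11) multiplies $\cot\omega_t$ by at least $1+c_0/5$ when $0<\omega_t<\pi/2$. It preserves the angle zero. Since $b>a/2$, there is $c>0$ such that
$$\omega_{t+1}\le\omega_t-c\min(\omega_t,\pi/2-\omega_t)+O(n^{-c}k^{-1/2}).$$
Initially $\pi/2-\omega_0\ge k^{-1/2}/\log n$, which dominates the error term. So $\pi/2-\omega_t$ first grows geometrically, and then $\omega_t$ shrinks geometrically down to the size of the error. Hence $\omega_t=o(1)$ for $C\log n\le t\le T$. In that range, $\|\theta_{t+1}\|=(\|\theta_t\|+\psi(1))/2+o(1)$.

Thus $\|\theta_T-\psi(1)e_1\|\to0$ and $B(w_T)^2\to L^*$. Theorem 2 gives $L(w_\infty)\to L^*$.

### F.2 Failure when $b<a/2$

Let $s_i=\operatorname{sign}\langle u,z_i\rangle$, let $\tilde Y=(s_iy_i)_i$, and put $r=\tilde Y-Xw_0$. If no sign changes before time $t$, then
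$$Xw_t=\tilde Y-(I-K/2)^tr .$$
Let $K_0=ZZ^T/n+\kappa I$. A telescoping sum gives, uniformly in $t$,
$$\|(I-K/2)^t-(I-K_0/2)^t\|\le\tfrac12t\beta\kappa\,\big(1-(1-\beta)\kappa/2\big)^{t-1}\le2\beta .$$
Replacing $K$ by $K_0$ therefore changes each prediction by $O(n^{-1/2})$. With $\alpha=1-\kappa/2$ and $v=Z^Tr/n$,
$$(I-K_0/2)^tr=\alpha^tr-Zf_t(S)v,\qquad f_t(\mu)=\frac{\alpha^t-(\alpha-\mu/2)^t}{\mu}.$$
On $[0.9,1.1]$, both $f_t$ and $f_t'$ are bounded uniformly in $t$. So $f_t(S)=f_t(1)I+O(\sqrt{k/n})$ in operator norm. By (10),
$$v=\psi'(q_0)(e_1-q_0u)+\tilde O(\sqrt{k/n}),$$
and $\psi'(q_0)=\tilde O(k^{-1/2})$ by Lemma 3. Every entry of $Zf_t(S)v$ is thus $\tilde O(k^{-1/2}+k/\sqrt n)=\tilde O(k^{-1/2})$. For $t\ge1$ and every $i$, we conclude that
$$s_i\langle w_t,x_i\rangle\ge\alpha^t|\langle w_0,x_i\rangle|+(1-\alpha^t)y_i-\tilde O(k^{-1/2})\ge\kappa/2-\tilde O(k^{-1/2})>0 .$$
By induction, no sign ever changes.

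Consequently $w_\infty-w_0=X^TK^{-1}r/n$. The head of this vector is $(S+\kappa I)^{-1}v+O(\beta/\kappa)$, which tends to zero. Its tail has $\Sigma$-norm $O(\sqrt{n/p})$. Hence $\|w_\infty-w_0\|_\Sigma\to0$, and by (4),
$$L(w_\infty)\to\mathbb Ey^2-\psi(0)^2>L^* . \qquad ∎$$
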